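# Optimal Sample Complexity of Team Matches for Top-$K$ Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many team matches are needed to identify the $K$ strongest of $n$ players. Each match splits $M$ random players into two teams, and only the winning team is recorded. For the standard additive logistic model we determine the minimax sample complexity up to numerical constants, for every $M\le n$ and every $K$. If the skills have spread $\sigma$ and the top $K$ are separated from the rest by $\Delta$, it is
$$\frac{n\log n}{\Delta^2}\Big(\frac1M+\frac{\sigma}{\sqrt M}\Big)+\frac{\sigma n\sqrt{\log n}}{\Delta}.$$
The $1/M$ law known for rankings of $M$ individuals is thus the first of three regimes. It gives way to a $1/\sqrt M$ law, and then to a plateau on which both $\log n$ and $\Delta^{-2}$ enter through their square roots. The limit is attained by counting wins in matches predicted to be close, using an algorithm that needs no parameter besides $K$. We also show that one round of skill-based matchmaking restores the $1/M$ law over an explicit range of $M$, and that no matchmaking rule does better in that range.

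## 1 Introduction

Individuals are often ranked from the results of groups. In team sports and online games, the record shows who played on each side and which side won. Rating systems for such data usually take the strength of a team to be the sum of its members' skills [12, 14].

For rankings of individuals, the value of a larger comparison is understood. Jang, Kim, Suh and Oh [15] showed that in the Plackett-Luce model, under a density condition on the comparisons, top-$K$ identification takes order $n\log n/(M\Delta^2)$ rankings of $M$ items. Their real-world data came from *League of Legends*, a team game. They ordered the players in each match by individual game statistics, and noted that team play falls outside their model. This leaves open what the match results themselves are worth.

Two effects compete. A larger match involves more players, so it says something about more of them. But it still returns one bit, and each player's contribution to that bit is masked by $M-1$ other unknown skills.

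**Main contributions.** We settle this trade-off, with no logarithmic gap. At unit noise level the answer is as follows.

| Players per match | Matches needed and sufficient |
|---|---|
| $M\le\sigma^{-2}$ | $n\log n/(M\Delta^2)$ |
| $\sigma^{-2}\le M\le\Delta^{-2}\log n$ | $\sigma n\log n/(\sqrt M\Delta^2)$ |
| $M\ge\Delta^{-2}\log n$ | $\sigma n\sqrt{\log n}/\Delta$ |

The theorems also cover all larger noise levels.

The last row requires a new kind of converse. The lower bounds of [7, 15] reveal all scores except those being tested. For team matches this misses the plateau, which is caused by uncertainty about the other players. We show that this uncertainty acts as smooth noise in each match, even after all the other matches have been observed.

Our algorithm fits a support vector machine, and uses it only to decide which matches are close. It then compares two players by their wins and losses in close matches. An exact symmetry ensures that errors of the fit cannot bias this comparison toward the weaker player.

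Finally, we let the platform choose how each random lobby is split into teams. Balancing the teams then saves a factor of order $1+\sigma\sqrt M$, over a range of $M$ given in Section 3.

**Related work.** Chen and Suh [7] found the minimax rate for pairwise comparisons, which is the case $M=2$. Later work showed that spectral and likelihood methods attain it [6], found the sharp constant [5], and treated general graphs [18]. Han and Xu [11] analyze likelihood methods for rankings of bounded size. Shah and Wainwright [17] prove optimality of win counting for pairwise data. All of these observe comparisons between individuals.

The logistic team model is studied by Huang, Lin and Weng [14], and TrueSkill [12] uses a Gaussian counterpart. Cohen, Schmidt-Kraepelin and Mansour [8] study dueling bandits in which the learner picks both teams, and use team duels to simulate individual ones. To our knowledge, the dependence of the top-$K$ sample complexity on team size under random line-ups was not known.

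Our model is also a logistic regression with a strong signal and a sparse discrete design. For Gaussian designs, Hsu and Mazumdar [13] found three regimes for $\ell_2$ estimation of the direction, up to logarithmic factors; see also [4, 16]. These are the closest results to ours. Their regimes, taken at accuracy $\Delta/(\sigma\sqrt{\log n})$, suggest our formula but do not imply it. Line-ups are not rotation invariant, so an $\ell_2$ bound does not control individual players. An $\ell_2$ lower bound also does not rule out finding the best player. The idea of concentrating on examples near an estimated boundary comes from margin-based active learning [1, 2]. Our analysis of the fit uses the stable compression argument of [3].

## 2 Problem Formulation

**Notation.** We write $A\lesssim B$ if $A\le CB$ for a numerical constant $C$, and $A\asymp B$ if also $B\lesssim A$. For $a\in\mathbb R^n$ with average $\bar a$, let $\mathrm{sd}(a)^2=\frac1n\sum_i(a_i-\bar a)^2$ and $\mathrm{osc}(a)=\max_i a_i-\min_i a_i$.

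**Comparison model and assumptions.** Throughout, $n$ exceeds a numerical constant, $1\le K<n$, and $M$ is even with $2\le M\le n$.

*Skills.* Player $i$ has an unknown skill $\theta_i\in[0,1]$. This is the bounded-range assumption of [7, 15] on the logarithmic scale.

*Line-ups.* A line-up is a vector $x\in\{0,\pm1\}^n$ with $M/2$ entries equal to $+1$ and $M/2$ equal to $-1$. The line-ups of the $N$ matches are independent and uniform.

*Results.* With each line-up we observe
$$y=\mathrm{sign}\big(\langle x,\theta\rangle+\nu\xi\big),\tag{1}$$
where $\xi$ is a fresh standard logistic variable and $\nu\ge1$ is the noise level. For $M=2$ and $\nu=1$ this is the Bradley-Terry-Luce model. The condition $\nu\ge1$ means that replacing one player changes the odds by at most a constant factor.

**Performance metric and goal.** For $0<\Delta\le\sigma\le\frac12$, let
$$\Omega=\{\theta\in[0,1]^n:\ \theta_{(K)}-\theta_{(K+1)}\ge\Delta,\ \mathrm{sd}(\theta)\le\sigma\},$$
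where $\theta_{(k)}$ is the $k$th largest skill. Taking $\sigma=\frac12$ removes the constraint on the spread. A ranking scheme errs if its output is not the set of the $K$ strongest players, and $P_e$ denotes the probability of this. We seek the smallest $N$ for which $P_e$ can be made small over all of $\Omega$. All parameters may depend on $n$.

## 3 Main Results

Define
$$N_*=\frac{n\log n}{\Delta^2}\cdot\frac{\nu(\nu+\sigma\sqrt M)}{M}+\frac{\sigma n\sqrt{\log n}}{\Delta}.\tag{2}$$
We begin with the necessary condition.

**Theorem 1.** *There is a numerical constant $c_0>0$ such that if $N\le c_0N_*$, then every ranking scheme has $P_e\ge\frac12$ for some $\theta\in\Omega$. The scheme may know $\nu$, $\sigma$ and $\Delta$.*

The sufficient condition matches it.

**Theorem 2.** *There is a numerical constant $c_1$ such that the following holds if $N\ge c_1N_*$ and $\mathrm{sd}(\theta)\le\sigma$. With probability at least $1-1/n$, Algorithm 1 places $i$ above $j$ for every pair with $\theta_i-\theta_j\ge\Delta$. In particular, $P_e\le1/n$ on $\Omega$.*

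*The same holds if $\xi$ has any continuous positive density with a finite third absolute moment, with $c_1$ depending on that density.*

In the *matchmaking model*, each lobby of $M$ players is still uniform and independent of the past. The scheme chooses how to split it, and may use all earlier results.

**Theorem 3.** *In the matchmaking model, $P_e<\frac12$ on $\Omega$ requires $N\gtrsim\nu^2n\log n/(M\Delta^2)$. Conversely, a scheme that knows $\nu,\sigma,\Delta$ and changes its splitting rule once achieves $P_e\le1/n$ with*
$$N\lesssim\frac{\nu^2n\log n}{M\Delta^2}+n\Big(\frac{\sigma^2\log n}{\Delta^2}\Big)^{1/3}.\tag{3}$$

These two bounds agree when $M\le\nu^2(\log n/(\sigma\Delta^2))^{2/3}$. In that range, matchmaking saves a factor of order exactly $1+\sigma\sqrt M/\nu$. We do not claim that the second term of (3) is necessary.

### 3.1 Algorithm description

---

**Algorithm 1** Counting in close matches

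**Input** the matches and $K$. Divide the matches into two halves. Let $q=\lceil\log_2M\rceil$.

**For** each $b\in\{1,2,4,\dots,2^q\}$ and $\varsigma\in\{1,\frac12,\frac14,\dots,2^{-q}\}$:

1. On the first half, compute the unique minimizer
$$\hat w=\arg\min_{w\in[0,1]^n,\ \mathrm{sd}(w)\le\varsigma}\ \frac bn\|w\|_2^2+\sum_k\big(b-y_k\langle x_k,w\rangle\big)_+.\tag{4}$$
2. Call $x$ *close* for the pair $\{i,j\}$ if $|\sum_{l\ne i,j}x_l\hat w_l|\le b$. Put
$$\varphi_{ij}(x,y)=(x_i-x_j)\,y\,\mathbf 1\{x\text{ is close for }\{i,j\}\}.$$
3. On the second half, compute $T_{ij}=\sum_k\varphi_{ij}(x_k,y_k)\big/\sqrt{\sum_k\varphi_{ij}(x_k,y_k)^2}$, with $0/0=0$.

**Compare** each pair using the $(b,\varsigma)$ that maximizes $|T_{ij}|$. Place $i$ above $j$ if this $T_{ij}$ is positive.

**Output** the $K$ players placed above the most others.

---

### 3.2 Proof outline

For Theorem 2, note that the strength difference $\langle x,\theta\rangle$ has standard deviation $O(\sigma\sqrt M)$. We show that (4) locates ties to within
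$$m\asymp\nu+\sigma\sqrt M\,n/N.$$
At least a fraction of order $m/(m+\sigma\sqrt M)$ of the matches are then close. In a close match, a skill difference $\Delta$ changes the winning probability by order $\Delta/m$. A player appears in about $NM/n$ matches, so it suffices that
$$\frac{NM}{n}\cdot\frac{\Delta^2}{m(m+\sigma\sqrt M)}\gtrsim\log n.$$
Since $m$ itself decreases with $N$, solving for $N$ produces the square root in (2).

For Theorem 1, we hide one strong player among many candidates. Other players receive Gaussian skill perturbations of size $\varepsilon\asymp\Delta/\sqrt{\log n}$. Only about $N\varepsilon/\sigma$ matches are close enough to be sensitive to these perturbations. When this number is a small fraction of $n$, a genie can disclose the exact strength differences in those matches and still leave most directions undetermined. Randomizing the disclosure makes the remaining uncertainty smooth, so that it acts as noise of size $\varepsilon\sqrt M$.

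### 3.3 Discussion

*Why close matches are counted:* When $b\ge M$, every match is close and $T_{ij}$ compares plain win-loss balances. Our argument then needs order $n\log n\,(\nu^2/M+\sigma^2)/\Delta^2$ matches, which stops improving at $M=\nu^2/\sigma^2$. The further gain in (2) comes from discarding matches whose results were predictable.

*Other scalings of the noise:* If each player contributes independent performance noise, as in TrueSkill, the natural scale is $\nu\asymp\sqrt M$. Then $N_*\asymp n\log n/\Delta^2$ for every $M$. If teams are compared by average skill, then $\nu=M/2$ and $N_*\asymp Mn\log n/\Delta^2$. Larger teams can therefore help, make no difference, or hurt.

*The condition $\nu\ge1$:* Arithmetic obstructions appear as $\nu\to0$. Suppose two players have skills $\frac13$ and $\frac23$, and all others have skill $0$ or $1$. A noiseless match containing exactly one of the two says nothing about which one it is.

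## 4 Conclusion

We determined the minimax number of random team matches needed for top-$K$ ranking, for all team sizes. Three questions remain open: the sharp constants, the limit of fully adaptive matchmaking for very large teams, and matches that rank a growing number of teams.

---

# Supplementary Material

## Organization of Proofs

Section A proves Theorem 2, Section B proves Theorem 1, and Section C proves Theorem 3. Section D states the classical results (D1)–(D3) used along the way.

A uniform line-up can be written as
$$x=\sum_{k=1}^{M/2}r_k\big(e_{\pi(2k-1)}-e_{\pi(2k)}\big),$$
where $\pi$ is a uniform permutation and the $r_k$ are independent fair signs. Its covariance is $\frac{M}{n-1}(I-\frac1n\mathbf 1\mathbf 1^{\top})$. Write $s(a)^2=\mathrm{Var}\langle x,a\rangle$, so that $s(a)\le\sqrt{2M}\,\mathrm{sd}(a)$. For $i\ne j$ we have $M/(2n)\le\mathbb P(x_i\ne x_j)\le2M/n$.

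## A Proof of Theorem 2

**Outline:** Lemma 1 describes the geometry of random line-ups. Lemma 2 bounds the margin error of the fit. Lemma 3 turns this into a signal-to-noise bound for $\varphi_{ij}$. In this section, constants may depend on the law of $\xi$.

**Lemma 1.** *Let $\mathrm{osc}(a),\mathrm{osc}(a')\le1$. Put $u=\langle x,a\rangle$ and $v=\langle x,a'\rangle$, and let $\Sigma$ be the covariance matrix of $(u,v)$.*

*(i) For $t\ge1$, $\mathbb E[\mathbb P(|u|\le t\mid\pi)^2]\lesssim t^2/(t+s(a))^2$. Hence $\mathbb P(|u|\le t)\lesssim t/(t+s(a))$.*

*(ii) For a numerical constant $R$, $\mathbb P(|u|\le R,\ |v|\le R)\gtrsim\det(I+\Sigma)^{-1/2}$.*

*(iii) $\sqrt{\det\Sigma}\lesssim s(a)s(a')\,\mathbb P(uv\le0)+s(a)+s(a')$.*

In the next two lemmas, (4) is computed from $N_1\ge n$ matches, and
$$m=\nu+\sigma\sqrt M\,n/N_1,\qquad(R+6)m\le b\le2(R+6)m,\qquad\varsigma\ge\sigma.\tag{5}$$

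**Lemma 2.** *With probability at least $1-1/(2n)$, a fresh match satisfies*
$$\mathbb P\big(y\langle x,\hat w\rangle<b\mid\hat w\big)\lesssim p:=\frac{m}{m+s(\theta)}.\tag{6}$$

**Lemma 3.** *If $\hat w$ satisfies (6) and $\theta_i-\theta_j\ge\Delta$, then, given $\hat w$,*
$$\mathbb E\varphi_{ij}\gtrsim\frac{M\Delta}{n(m+s(\hat w))},\qquad\mathbb E\varphi_{ij}^2\lesssim\frac{Mm}{n(m+s(\hat w))}.$$

**Proof of Theorem 2:** Fix a pair with $D=\theta_i-\theta_j\ge\Delta$. Let $\tilde x$ be $x$ with coordinates $i$ and $j$ exchanged. This exchange preserves both the law of $x$ and closeness for $\{i,j\}$. Put $u=\langle x,\theta\rangle$ and $h(t)=\mathbb E\,\mathrm{sign}(t+\nu\xi)$. Since $h$ is increasing, for every $\hat w$ we have
$$\mathbb E[\varphi_{ij}\mid\{x,\tilde x\}]=\tfrac12(x_i-x_j)\big[h(u)-h(u-(x_i-x_j)D)\big]\mathbf 1\{x\text{ is close}\}\ge0.\tag{7}$$
The unordered pair $\{x,\tilde x\}$ determines $|\varphi_{ij}|$. Conditioning on these pairs, Hoeffding's inequality gives $\mathbb P(T_{ij}\le-\sqrt{10\log n})\le n^{-5}$ at every grid point. It therefore suffices to find one grid point at which $T_{ij}\ge\sqrt{10\log n}$.

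Let $N_1,N_2\asymp N$ be the sizes of the halves. We have $N_1\ge n$ because $\sigma\ge\Delta$. Let $\varsigma$ be the smallest grid value that is at least $\sigma$, so that $s(\hat w)\lesssim1+\sigma\sqrt M$. Let $b$ be a power of two satisfying (5). If $b>2^q$, then all matches are close under both $b$ and $2^q$, so the same statistic occurs on the grid.

On the event (6), put
$$\Lambda=\frac{N_2M\Delta^2}{n\,m\,(m+s(\hat w))}.$$
Apply Bernstein's inequality to $\sum_k\varphi_{ij}$ and to $\sum_k\varphi_{ij}^2$, using Lemma 3, $|\varphi_{ij}|\le2$ and $\Delta\le m$. It gives $T_{ij}\gtrsim\sqrt\Lambda$ with probability at least $1-2e^{-c\Lambda}$. Moreover,
$$m(m+s(\hat w))\lesssim\nu(\nu+\sigma\sqrt M)+\sigma^2Mn/N.$$
Thus $N\ge c_1N_*$ makes $\Lambda/\log n$ as large a constant as we wish. A union bound over pairs and grid points proves the first claim.

If $\theta\in\Omega$, each top player is then placed above at least $n-K$ others. Every other player is placed above at most $n-K-1$. ∎

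### A.1 Proof of Lemma 1

Put $a_k^\pi=a_{\pi(2k-1)}-a_{\pi(2k)}$. For a set $G$ of indices $k$, let $V_G(a)=\sum_{k\in G}(a_k^\pi)^2$. Then $\mathbb EV_G(a)=\frac{2|G|}{M}s(a)^2$. We claim that
$$\mathrm{Var}\,V_G(a)\le4\,\mathrm{osc}(a)^2\,\mathbb EV_G(a).\tag{8}$$
Transposing two positions of $\pi$ affects at most two terms. It lowers $V_G$ by at most their sum, which is at most $2\,\mathrm{osc}(a)^2$. By symmetry, the mean squared change is twice the mean squared decrease. Each term is affected by at most $2n$ transpositions. Now (8) follows from (D1).

*Part (i).* Let $V$ be the sum over all $k$. By (D2), $\mathbb P(|u|\le t\mid\pi)\lesssim\min\{1,t/\sqrt V\}$. By (8), $\mathbb P(V<s(a)^2/2)\le16/s(a)^2$. These two bounds give (i).

*Part (ii).* We use Esseen's Fourier method. Let $\kappa(t)=(\sin(t/4)/(t/4))^2$, the characteristic function of the triangular law on $[-\frac12,\frac12]$. For $\omega\in[-\frac12,\frac12]^2$, the inequality $\cos t\ge e^{-t^2}$ on $[-1,1]$ and Jensen's inequality give
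$$\chi(\omega):=\mathbb Ee^{i(\omega_1u+\omega_2v)}=\mathbb E\prod_k\cos\big(\omega_1a_k^\pi+\omega_2a_k'^{\,\pi}\big)\ge e^{-\omega^\top\Sigma\omega}>0.$$
The quantity $Q=\mathbb E\kappa(u)\kappa(v)$ is the average of $\chi$ under two independent triangular laws. Restricting this average to the ellipse $\omega^\top(I+\Sigma)\omega\le1/16$ shows that $Q\gtrsim\det(I+\Sigma)^{-1/2}$.

Since $\chi$ is positive on the square, $\mathbb E\kappa(u-t)\kappa(v-t')\le Q$ for all $t,t'$. So $(u,v)$ falls in any given unit square with probability $O(Q)$. As $\kappa(t)\le\min\{1,16/t^2\}$, the complement of $[-R,R]^2$ contributes $O(Q/R)$ to $Q$. For large $R$, the box therefore has probability at least $Q/2$.

*Part (iii).* We may assume $\det\Sigma>0$. Let $\rho$ be the correlation of $u$ and $v$, and let $\delta=\sqrt{1-\rho^2}$. It suffices to prove $\mathbb P(uv\le0)\gtrsim\delta$ when $\delta\ge C_0(1/s(a)+1/s(a'))$, for a large constant $C_0$. Put
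$$U=u/s(a),\qquad W=\big(v/s(a')-\rho U\big)/\delta.$$
These are uncorrelated linear forms of variance one. Their coefficient vectors have oscillations at most $\delta/C_0$ and $1/C_0$, which also forces $M\ge2C_0^2$. If $0\le U\le\delta$ and $W\le-1$, then $uv\le0$.

Split the indices $k$ into three nearly equal groups. This writes $(U,W)=\sum_{g=1}^3(U_g,W_g)$, with summands that are independent given $\pi$. Apply (8) to $U$, $W$ and $U+W$. With probability at least $\frac12$, all three conditional covariance matrices are within $o(1)$ of $I/3$, as $C_0\to\infty$. Fix such a $\pi$.

By (D2), there are numerical constants $C_2,c_2>0$ such that, for large $C_0$ and every interval $B$ of length $\delta$,
$$\mathbb P(U_g\in B)\le C_2\delta,\qquad\text{and}\qquad\mathbb P(U_2+U_3\in B)\ge c_2\delta\ \text{ if }B\subset[-2,2].$$
If $W_2+W_3>2L$, then one of the two terms exceeds $L$. Use Chebyshev's inequality for that group and the first bound for the other group. This gives
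$$\mathbb P(U_2+U_3\in B,\ W_2+W_3>2L)\le2C_2\delta/L^2.$$
Fix $L$ so that the right side is at most $c_2\delta/2$.

By the bivariate Lindeberg theorem, the event $\{|U_1|\le1,\ W_1\le-2L-1\}$ has probability bounded below once $C_0$ is large. On this event take $B=[-U_1,\delta-U_1]$. We obtain $\mathbb P(0\le U\le\delta,\ W\le-1)\gtrsim\delta$. ∎

### A.2 Proof of Lemma 2

By the minimax theorem, there is $\alpha\in[0,1]^{N_1}$ such that $(\hat w,\alpha)$ is a saddle point of
$$\mathcal L(w,\alpha)=\frac bn\|w\|_2^2+\sum_k\alpha_k\big(b-y_k\langle x_k,w\rangle\big).$$
This function depends on $\alpha$ only through $\sum_k\alpha_k$ and $\sum_k\alpha_ky_kx_k$. Fix these $n+1$ linear quantities and pass to a vertex. We may thus assume that at most $n+1$ of the $\alpha_k$ lie strictly between $0$ and $1$.

Let $\ell_k=(2-y_k\langle x_k,\theta\rangle/b)_+$. Since $\theta$ is feasible,
$$0\le\mathcal L(\hat w,\alpha)\le\mathcal L(\theta,\alpha)\le b+b\sum_k\ell_k-b\sum_k\alpha_k.$$
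Hence at most $n+2+\sum_k\ell_k$ of the $\alpha_k$ are nonzero.

By (1) and $\nu\le b$,
$$\ell_k\le(2+|\xi_k|)\,\mathbf 1\{|\langle x_k,\theta\rangle|\le b(2+|\xi_k|)\}.$$
Lemma 1(i) gives $\mathbb E\ell_k\lesssim p$ and $\mathbb E\ell_k^2\lesssim p$. Put $r=\lceil C(n+N_1p)\rceil$ with $C$ large. By Chebyshev's inequality, at most $r$ multipliers are nonzero with probability at least $1-1/(4n)$. By (5), $n/N_1\le\min\{1,\sqrt2m/s(\theta)\}\lesssim p$, so $r/N_1\lesssim p$. If $2r>N_1$, then (6) is trivial.

Otherwise we argue as in [3]. Divide the matches into $2r$ fixed blocks, each of size at least $N_1/(4r)$. On the event above, some $r$ blocks carry only zero multipliers. Every match in these blocks has $y_k\langle x_k,\hat w\rangle\ge b$. Deleting the blocks preserves the saddle point, and therefore the unique minimizer $\hat w$.

For a fixed choice of $r$ blocks, the minimizer computed without them is independent of them. The probability that its margin error exceeds $12r/N_1$, while no match in these blocks has margin below $b$, is at most $e^{-3r}$. There are at most $4^r$ choices, and $4^re^{-3r}\le1/(4n)$. ∎

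### A.3 Proof of Lemma 3

Fix $\hat w$, and put $u=\langle x,\theta\rangle$ and $v=\langle x,\hat w\rangle$. If $|v|\le Rm$, then $yv<b$. Lemma 1(ii), applied to $0$ and $\hat w/m$, thus gives $m/(m+s(\hat w))\lesssim p$. Consequently,
$$s(\theta)\lesssim m+s(\hat w).$$
Next, (6) and Lemma 1(i) give
$$\mathbb P(uv\le0)\le\mathbb P(yv\le0)+\mathbb P(|u|\le\nu|\xi|)\lesssim p.$$
By Lemma 1(iii), the covariance matrix $\Sigma$ of $(u,v)$ satisfies $\sqrt{\det\Sigma}\lesssim m(m+s(\hat w))$.

Now apply Lemma 1(ii) to $\theta/\nu$ and $\hat w/m$. The determinant in that bound is
$$1+\frac{s(\theta)^2}{\nu^2}+\frac{s(\hat w)^2}{m^2}+\frac{\det\Sigma}{\nu^2m^2}\lesssim\frac{(m+s(\hat w))^2}{\nu^2}.$$
Therefore
$$\mathbb P(|u|\le R\nu,\ |v|\le Rm)\gtrsim\frac{\nu}{m+s(\hat w)}.\tag{9}$$

A line-up conditioned on the values of $(x_i,x_j)$ can be obtained from an unconditioned one by at most two transpositions. These change each of $u$ and $v$ by at most $4$. Omitting coordinates $i,j$ changes $v$ by at most $2$. Since $b\ge Rm+6$, (9) and Lemma 1(i) yield
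$$\mathbb P(|u|\le R\nu+4,\ x\text{ close}\mid x_i\ne x_j)\gtrsim\frac{\nu}{m+s(\hat w)},$$
$$\mathbb P(x\text{ close}\mid x_i\ne x_j)\lesssim\frac{m}{m+s(\hat w)}.$$
We have $h'\gtrsim1/\nu$ on $[-(R+6)\nu,(R+6)\nu]$. So on the first of these events, the right side of (7) is $\gtrsim\Delta/\nu$, and elsewhere it is nonnegative. Both claims now follow from $\mathbb P(x_i\ne x_j)\asymp M/n$. ∎

## B Proof of Theorem 1

**Outline:** Lemma 4 reduces the problem to the information carried by one match, given all the others. Lemma 5 bounds this by a Fisher information. Lemma 6 constructs the genie that makes the Fisher information small.

Replacing $\theta$ by $\mathbf 1-\theta$ and $y$ by $-y$ if necessary, assume $K\le n/2$. Put $n_0=\lfloor n/8\rfloor$ and $\varepsilon=\Delta/(4\sqrt{\log n})$. Assign skills to fixed groups of players as follows.

- $K-1$ players have skill $2\sigma$.
- $n_0$ *candidates* have skill $\sigma$, except that one uniformly chosen candidate $J$ has skill $\sigma+\Delta$.
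- $n_0$ *perturbed players* have skills $\sigma/2+Z_i$, where $Z\sim\mathcal N(0,\varepsilon^2I)$.
- $n_0$ *anchor pairs* each consist of one player of skill $0$ and one of skill $\sigma$.
- The remaining players have skill $0$.

With probability at least $1-1/n$ we have $\|Z\|_\infty\le\sigma/2$. In that case $\theta\in\Omega$, and the top-$K$ set identifies $J$. Let $X$ and $Y$ collect the line-ups and results. By Fano's inequality, it suffices to prove $I(J;Y\mid X)\le\frac14\log n$.

Let $d_k$ be the $J$th coordinate of $x_k$. Let $x_k'$ be $x_k$ with the candidates' coordinates replaced by the number of candidates on each team. Let $z_k$ be the restriction of $x_k$ to the perturbed players. Then
$$y_k=\mathrm{sign}(g_k+\Delta d_k),\qquad g_k=t_k+\langle z_k,Z\rangle+\nu\xi_k,$$
where $t_k$ is a function of $x_k'$. The pairs $(x_k',d_k)$ are i.i.d., and $\mathbb P(d_k\ne0\mid x_k')\le M/n_0$.

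*Side information* means a $\sigma$-field $\mathcal G$ with two properties. It is generated by functions of $Z$, $(x_k',d_k,\xi_k)_{k\ge2}$ and independent randomness. It also determines $(x_k',d_k,y_k)_{k\ge2}$.

Given $(x_1',\mathcal G)$, let $g_1$ have density $f$ and distribution function $F$. Define
$$H=\frac{f^2}{F(1-F)},\qquad\mathcal J=\int\frac{f'^2}{f}.$$
Since $f$ is a mixture of logistic densities of scale $\nu$, we have $|f'|\le f/\nu$, and hence $\mathcal J\le\nu^{-2}$.

**Lemma 4.** *For any side information, $I(J;Y\mid X)\lesssim\frac{NM\Delta^2}{n}\,\mathbb EH(0)$.*

**Lemma 5.** *For any side information,*
$$\mathbb EH(0)\lesssim\min\Big\{\frac1{\nu^2},\ \frac{\mathbb E\sqrt{\mathcal J}}{\sigma\sqrt M}+\frac1{M\nu^2}\Big\}.$$

**Lemma 6.** *If $N\le c\sigma n/\varepsilon$ for a small numerical constant $c$, then there is side information with $\mathbb E\sqrt{\mathcal J}\lesssim1/(\varepsilon\sqrt M)$.*

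**Proof of Theorem 1:** Using only $\mathcal J\le\nu^{-2}$, Lemmas 4 and 5 give
$$I(J;Y\mid X)\lesssim\frac{NM\Delta^2}{n\,\nu(\nu+\sigma\sqrt M)}.$$
This settles the case in which the first term of (2) is the larger.

Otherwise $N\le2c_0\sigma n\sqrt{\log n}/\Delta$, so Lemma 6 applies when $c_0$ is small. Lemma 5 then gives $\mathbb EH(0)\lesssim1/(\varepsilon\sigma M)$. Hence
$$I(J;Y\mid X)\lesssim\frac{N\Delta^2}{n\varepsilon\sigma}\lesssim c_0\log n.\qquad∎$$

### B.1 Proof of Lemma 4

The results depend on $(J,X)$ only through $(X',d)$, and the $d_k$ are independent given $X'$. Therefore
$$I(J;Y\mid X)\le I(d;Y\mid X')\le\sum_kI(d_k;Y\mid X',d_{-k})\le N\,I(d_1;y_1\mid x_1',\mathcal G).$$
The last step uses symmetry among the matches, and the independence of $d_1$ and $\mathcal G$ given $x_1'$.

Given $(x_1',\mathcal G,d_1)$, the probability that $y_1=-1$ is $F(-\Delta d_1)$. Bound the mutual information by the average divergence from $\mathrm{Bernoulli}(F(0))$, and bound each divergence by the $\chi^2$ divergence. Since $|F(\pm\Delta)-F(0)|\le e\Delta f(0)$, the result is at most $(M/n_0)\,e^2\Delta^2\,\mathbb EH(0)$. ∎

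### B.2 Proof of Lemma 5

The value $f(t)$ is the covariance of $\mathbf 1\{g_1\le t\}$ and $(f'/f)(g_1)$. Cauchy-Schwarz gives $f^2\le\mathcal JF(1-F)$. Hence
$$H\le\mathcal J\le\nu^{-2},\qquad\int H\le\sqrt{\mathcal J}\int\frac{f}{\sqrt{F(1-F)}}=\pi\sqrt{\mathcal J}.\tag{10}$$
Integrating $|f'|\le f/\nu$ shows that $f\le\min\{F,1-F\}/\nu$. So $|(\log H)'|\le4$.

Let $A$ be the number of anchor pairs whose two coordinates in a line-up differ. Then $\mathbb EA\gtrsim M$. At most $nM$ transpositions change the line-up, and each changes $A$ by at most $2$. By (D1), $\mathrm{Var}\,A\le2M$. Thus $A\gtrsim M$ outside an event of probability $O(1/M)$.

Exchanging the coordinates within any anchor pair preserves the law of the line-up. Condition on everything except these exchanges. When $A\gtrsim M$, (D3) shows that
$$t_k\text{ lies in a fixed translate of }\sigma\mathbb Z,\text{ and each value has probability }O(M^{-1/2}).\tag{11}$$
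The exchanges only translate $f$, so they leave $\mathcal J$ unchanged. The bound on $(\log H)'$ shows that the sum of $H$ over any translate of $\sigma\mathbb Z$ is $O(\sigma^{-1}\int H)$. By (10) and (11), the conditional mean of $H(0)$ is therefore $O(\sqrt{\mathcal J}/(\sigma\sqrt M))$. On the exceptional event, use $H\le\nu^{-2}$. ∎

### B.3 Proof of Lemma 6

Put $\tau=\varepsilon\sqrt M$. If $\tau\le1$, the claim follows from $\mathcal J\le1$. Assume $\tau>1$.

*The genie.* For $k\ge2$, let $\vartheta_k$ be $(g_k+\Delta d_k)/\tau$, clipped to $[-\pi/2,\pi/2]$. Independently give match $k$ the label $0$ with probability $\cos^2\vartheta_k$, and the label $y_k$ otherwise. Let $\mathcal G$ consist of

- $(x_k',d_k,\xi_k)$ and the label, for every $k\ge2$;
- the value $\langle z_k,Z\rangle$, for every match labelled $0$.

This determines every $y_k$ with $k\ge2$, so $\mathcal G$ is side information.

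By (11),
$$\mathbb P(|\vartheta_k|<\pi/2\mid Z)\lesssim\frac{\tau}{\sigma\sqrt M}+\frac1M\lesssim\frac\varepsilon\sigma.\tag{12}$$
Given $Z$, the number of labels $0$ is binomial. Its mean is at most $n_0/4$ when $c$ is small. It therefore exceeds $n_0/2$ with probability $O(1/n)$.

*The posterior is smooth.* Let $P$ be the orthogonal projection onto the vectors orthogonal to all $z_k$ labelled $0$. Given $\mathcal G$, the vector $Z$ lies in a translate of the range of $P$. Its density there is proportional to
$$\psi(\zeta)=e^{-\|\zeta\|^2/(2\varepsilon^2)}\prod_{k\ge2}q_k(\zeta),$$
where $q_k(\zeta)$ is the probability of the observed label when $Z=\zeta$. Each $q_k$ is one of
$$\cos^2\vartheta_k,\qquad\sin^2\vartheta_k\,\mathbf 1\{\vartheta_k>0\},\qquad\sin^2\vartheta_k\,\mathbf 1\{\vartheta_k<0\}.$$
All three are continuously differentiable in $\zeta$.

Put $G=\nabla\log\psi(Z)$. Given $Z$, the line-ups and the noises, the vectors $\nabla\log q_k(Z)$ are independent and centered. The $k$th has mean squared norm $4\tau^{-2}\|z_k\|^2\,\mathbf 1\{|\vartheta_k|<\pi/2\}$. By (12),
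$$\mathbb E\|G\|^2\lesssim\frac{n}{\varepsilon^2}+\frac{NM}{\tau^2}\cdot\frac\varepsilon\sigma\lesssim\frac n{\varepsilon^2}.\tag{13}$$

*The remaining match.* Suppose $Pz_1\ne0$, and put $\eta=Pz_1/\|Pz_1\|^2$. Then $\eta$ is in the range of $P$, and $\langle z_1,\eta\rangle=1$. Let $\lambda$ be the density of $\nu\xi$. Integration by parts along $\eta$ gives
$$f'(t)=\mathbb E\big[\lambda(t-t_1-\langle z_1,Z\rangle)\,\langle\eta,G\rangle\mid x_1',\mathcal G\big].$$
Apply Cauchy-Schwarz and integrate over $t$. This yields
$$\mathcal J\le\frac{\mathbb E[\langle z_1,PG\rangle^2\mid x_1',\mathcal G]}{\|Pz_1\|^4}.\tag{14}$$

The vector $z_1$ is independent of $(Z,\mathcal G)$. The eigenvalues of its covariance lie in $[M/(2n),2M/n]$. By (13), the numerator of (14) has mean $O(M/\varepsilon^2)$. Also, $\mathbb E[\|Pz_1\|^2\mid\mathcal G]\gtrsim M$ whenever $P$ has rank at least $n_0/2$.

Extend $P$ by zeros to $\mathbb R^n$, so that $Pz_1=Px_1$. Transposing coordinates $i$ and $j$ of a line-up $x$ changes $\|Px\|^2$ by at most
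$$4|(Px)_i|+4|(Px)_j|+8\cdot\mathbf 1\{x_i\ne x_j\}.$$
The squares of these bounds sum to $O(nM)$. By (D1), $\mathrm{Var}(\|Pz_1\|^2\mid\mathcal G)\lesssim M$.

Thus $\|Pz_1\|^2\gtrsim M$ on an event $E$ of probability $1-O(1/M)$. By (14), $\mathbb E[\mathcal J\mathbf 1_E]\lesssim1/(\varepsilon^2M)=\tau^{-2}$. Since $\mathcal J\le1$ always,
$$\mathbb E\sqrt{\mathcal J}\lesssim\frac1\tau+\frac1M\lesssim\frac1\tau.\qquad∎$$

## C Proof of Theorem 3

**Necessity.** Use the skills of Section B with $Z=0$. Compare the law of the data for a given $J$ with the law in which no candidate is raised. Player $J$ belongs to each lobby with probability $M/n$. Whatever the split, such a match contributes at most $\Delta^2/(8\nu^2)$ to the Kullback-Leibler divergence. By the chain rule, the total is at most $NM\Delta^2/(8n\nu^2)$. Fano's inequality gives the claim.

**Sufficiency.** Split the first $N_1\ge n$ lobbies uniformly. Compute $\hat w$ from (4), with $m$ and $b$ as in (5) and $\varsigma=\sigma$. Condition on a $\hat w$ satisfying (6), and put $L=\lceil(m+s(\hat w))/m\rceil$.

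For each later lobby, draw $L$ independent uniform splits without playing them. Let $Q$ be the number that satisfy $|\langle x,\hat w\rangle|\le b+2$. Play one of these, chosen uniformly; if $Q=0$, play any split. Record $\tilde\varphi_{ij}=Q\,\varphi_{ij}(x,y)$.

The function $\varphi_{ij}$ vanishes unless $|\langle x,\hat w\rangle|\le b+2$. So for $\theta_i-\theta_j\ge\Delta$, Lemma 3 gives
$$\mathbb E\tilde\varphi_{ij}=L\,\mathbb E\varphi_{ij}\gtrsim\frac{M\Delta}{nm}.$$

A lobby conditioned to contain $i$ can be obtained from a uniform lobby by replacing at most one player. This changes each $\langle x,\hat w\rangle$ by at most $1$. Under this coupling, $Q$ is dominated by a variable that is $\mathrm{Binomial}(L,\beta)$ given the uniform lobby, where
$$\beta=\mathbb P(|\langle x,\hat w\rangle|\le b+3\mid\text{lobby}).$$
The lobby is a function of $\pi$, so Jensen's inequality and Lemma 1(i) give $\mathbb E\beta^2\lesssim L^{-2}$. Hence $\mathbb E[Q^2\mid i\text{ is in the lobby}]\lesssim1$. The same holds for $j$, and therefore $\mathbb E\tilde\varphi_{ij}^2\lesssim M/n$.

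By Chebyshev's inequality, the sum of $\tilde\varphi_{ij}$ over a block of $O(nm^2/(M\Delta^2))$ lobbies is positive with probability at least $\frac34$. Decide each pair by a majority vote over $O(\log n)$ blocks. All pairs separated by $\Delta$ are then ordered correctly with probability at least $1-1/(2n)$, and the top-$K$ set is read off as in Algorithm 1.

The total number of matches is of order at most
$$N_1+\frac{m^2n\log n}{M\Delta^2}\lesssim N_1+\frac{\nu^2n\log n}{M\Delta^2}+\frac{\sigma^2n^3\log n}{N_1^2\Delta^2}.$$
Taking $N_1=\lceil n(\sigma^2\log n/\Delta^2)^{1/3}\rceil$ proves (3). ∎

## D Appendix

**(D1) Spectral gap of random transpositions [9].** For a real function $f$ of a uniform permutation $\pi$ of $n$ elements,
$$\mathrm{Var}\,f\le\frac1{2n}\sum_{i<j}\mathbb E\big(f(\pi)-f(\pi^{ij})\big)^2.$$
Here $\pi^{ij}$ is $\pi$ composed with the transposition $(i\,j)$, either always on the left or always on the right.

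**(D2) Berry-Esseen theorem.** Let $r_k$ be independent fair signs, and let $V=\sum_kc_k^2>0$. The distribution function of $\sum_kr_kc_k$ differs from that of $\mathcal N(0,V)$ by at most $\max_k|c_k|/\sqrt V$.

**(D3) Littlewood-Offord inequality [10].** If $A\ge1$ of the coefficients $c_k$ are nonzero, then $\sum_kr_kc_k$ takes any given value with probability at most $2^{-A}\binom{A}{\lfloor A/2\rfloor}\le A^{-1/2}$.
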